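# One cost, two coordinates: A short proof of exact continuous and discrete optimization with submodularity

Claude

*Autonomous unpublished manuscript*

Abstract— **Bunton and Tabuada showed that a class of optimization problems on two lattices reduces exactly to submodular minimization on one of them. We give a proof of their theorem that uses no lemmas and no auxiliary optimizers. The original problem and its surrogate both minimize one cost over pairs, and exactness comes from a single comparison of two pairs. Small examples show that none of the assumptions used can be dropped.**

## I. Introduction

Many design problems charge once for the resources that are switched on and again for the way they are operated. Such problems take the form

$$\underset{x\in\mathcal L}{\text{minimize}}\ \ f(x)+g(\eta(x)),$$

where $x$ is an operating point and $\eta(x)$ records the resources it needs. The class contains sparse regression and is intractable in general.

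Submodularity singles out tractable cases. Atamtürk and Gómez [5] used it for quadratic problems with M-matrices and indicator variables, and Han, Gómez and Pang [6] for related inference problems. El Halabi and Jegelka [7] obtained approximation guarantees by minimizing out the continuous variable. For general lattices, Bunton and Tabuada [1] gave conditions under which this elimination yields a submodular function whose minimizers solve the original problem exactly.

Their proof constructs a sublattice of a product lattice and applies an argument of Topkis [3], [4]. It then compares the optimizers of two parameterized problems in two cases. The simplest earlier proof we know is in their journal paper [2, Sec. 4.1]. It keeps the product lattice and replaces the two cases by a comparison with an optimal solution of the original problem, whose existence it assumes.

In this paper, we prove the full theorem without selecting any optimizer beyond those in its statement. Solvability of the original problem is then a conclusion of the proof. The argument is much shorter than that of [1]. The gain over [2] is more modest and comes from removing steps, not from a new mechanism. Of the two calculations that remain, the first is Topkis's and the second occurs inside both earlier proofs.

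Section II fixes the setting, and Section III contains the entire proof. Section IV derives the polynomial-time result for continuous and Boolean lattices. Section V gives examples and compares the three proofs, and Section VI concludes.

## II. Problem setup and basic definitions

A *lattice* is a partially ordered set in which any two elements have a least upper bound (join) and a greatest lower bound (meet). We work with two lattices, $(\mathcal L,\le,\vee,\wedge)$ and $(\mathcal M,\sqsubseteq,\sqcup,\sqcap)$. Neither needs to be finite, complete or distributive.

A function $f:\mathcal L\to\mathbb R\cup\{+\infty\}$ is *submodular* if

$$f(x\vee x')+f(x\wedge x')\le f(x)+f(x')\quad\text{for all }x,x'\in\mathcal L,$$

and likewise on $\mathcal M$. A function $g$ on $\mathcal M$ is *monotone* if $y\sqsubseteq y'$ implies $g(y)\le g(y')$. We set $\inf\varnothing=+\infty$.

*Problem 1:* Given $f:\mathcal L\to\mathbb R$, $g:\mathcal M\to\mathbb R$ and $\eta:\mathcal L\to\mathcal M$,

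$$\underset{x\in\mathcal L}{\text{minimize}}\ \ F(x):=f(x)+g(\eta(x)).\tag{P}$$

*Assumptions* (those of [1]):

1) Both $f$ and $g$ are submodular.
2) The function $g$ is monotone.
3) Any $x,x'\in\mathcal L$ satisfy
$$\eta(x\vee x')\sqsubseteq\eta(x)\sqcup\eta(x'),\qquad \eta(x\wedge x')\sqsubseteq\eta(x)\sqcap\eta(x').$$

## III. Optimization on two lattices

### A. Parameterization by pairs

Give each pair $(x,y)$ the *cost* $c(x,y)=f(x)+g(y)$, and call the pair *admissible* if $\eta(x)\sqsubseteq y$. Thus $F(x)$ is the cost of the admissible pair $(x,\eta(x))$. The two parameterized problems of [1] are

$$\underset{y\in\mathcal M}{\text{minimize}}\ \ V(y):=\inf_{x:\ \eta(x)=y}F(x),\tag{P1}$$

$$\underset{y\in\mathcal M}{\text{minimize}}\ \ H(y):=\inf_{x:\ \eta(x)\sqsubseteq y}c(x,y).\tag{P2}$$

We write infima where [1] writes minima, so attainment is not required.

### B. Submodularity and exactness

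The following statement contains Theorems 3.3 and 3.4 of [1], and Theorem 4.1 of [2].

**Theorem 3.1:**

(i) *Under Assumptions 1 and 3, if $H$ never equals $-\infty$, then $H$ is submodular.*

(ii) *Under Assumption 2, if $y^*$ minimizes $H$ and $x^*$ attains the infimum defining $H(y^*)$, then $x^*$ solves (P) and $\eta(x^*)$ solves (P1).*

*Proof:* (i) If $(x,y)$ and $(x',y')$ are admissible, then by Assumption 3 so are $(x\vee x',y\sqcup y')$ and $(x\wedge x',y\sqcap y')$. The definition of $H$ and Assumption 1 give

$$\begin{aligned}H(y\sqcup y')+H(y\sqcap y')&\le c(x\vee x',y\sqcup y')+c(x\wedge x',y\sqcap y')\\&\le c(x,y)+c(x',y').\end{aligned}\tag{1}$$

Taking infima over $x$ and $x'$ turns the right side into $H(y)+H(y')$.

(ii) The pair $(x^*,y^*)$ is a cheapest admissible pair, because its cost is $\inf_y H(y)$. Since $\eta(x^*)\sqsubseteq y^*$, monotonicity gives

$$c(x^*,\eta(x^*))\le c(x^*,y^*).\tag{2}$$

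So $(x^*,\eta(x^*))$ is also cheapest. In particular it costs no more than any pair $(x,\eta(x))$, which says that $x^*$ minimizes $F$. Hence $V(\eta(x^*))=\min F$, and no value of $V$ is smaller. ■

The condition $H>-\infty$ is automatic in [1], where the infimum defining $H$ is taken to be attained. The constrained variant noted there follows by applying the theorem to a sublattice $\mathcal C\subseteq\mathcal L$ in place of $\mathcal L$.

## IV. The case of $\mathbb R^n_{\ge0}$ and $2^{[n]}$

Let $[n]=\{1,\dots,n\}$. We now take $\mathcal L=\mathbb R^n_{\ge0}$ with the coordinatewise order, $\mathcal M=2^{[n]}$ with inclusion, and $\eta(x)=\operatorname{supp}(x)=\{i:x_i\ne0\}$.

### A. Tractable evaluations

Here

$$H(A)=g(A)+\inf\{f(x): x\ge0,\ x_i=0\text{ for }i\notin A\}.\tag{3}$$

For convex $f$, the infimum is a convex program. We use the computational convention of [1]: $g$ can be evaluated in polynomial time, and a convex solver returns a minimizer in (3), with its value, in polynomial time. Some convention is needed, since a convex function such as $e^{-x}$ has no minimizer. Section IV-C treats solvers that are only approximate.

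Like [1], we use the following result of [8], [9]. It plays no part in Theorem 3.1.

*Submodular function minimization:* A real-valued submodular function on $2^{[n]}$, given by an evaluation oracle, can be minimized with a number of oracle calls, arithmetic operations and comparisons bounded by a polynomial in $n$.

### B. Joint optimization in polynomial time

**Corollary 4.1** ([1, Cor. 4.1]): *Let $f:\mathbb R^n_{\ge0}\to\mathbb R$ be convex and submodular, and let $g:2^{[n]}\to\mathbb R$ be monotone and submodular. Under the convention above, a minimizer of $f(x)+g(\operatorname{supp}(x))$ can be found in polynomial time.*

*Proof:* The maximum of two nonnegative numbers is nonzero exactly when at least one of them is, and their minimum exactly when both are. So Assumption 3 holds, and $H$ is submodular by Theorem 3.1(i). Submodular function minimization finds a minimizer $A^*$ of $H$ with polynomially many evaluations of (3). One more call to the convex solver, at $A^*$, returns a solution by Theorem 3.1(ii). ■

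### C. Inexact evaluations

This subsection is a supplement and is not needed for the results of [1]. Evaluation errors can destroy submodularity, an issue related to the inexact solves suggested in [1, Sec. V-C]. Particular algorithms are known to tolerate such errors [7], [11]. To permit an arbitrary algorithm, we add a strictly submodular function, a device we take from Iyer and Bilmes [10, Lemma 3.1].

**Proposition 4.2:** *Let Assumptions 1 and 2 hold, and let $\delta\ge0$. Suppose each $A\subseteq[n]$ is assigned a point $x_A\ge0$ supported in $A$ and a real number $\tilde H(A)$ with*

$$c(x_A,A)\le\tilde H(A)\le H(A)+\delta.$$

*Then $K(A)=\tilde H(A)+\delta|A|(n-|A|)$ is submodular, and every minimizer $A^*$ of $K$ satisfies*

$$F(x_{A^*})\le\inf F+\delta(1+n^2/4).$$

*Proof:* We have $H\le\tilde H\le H+\delta$, so $H$ is finite, and it is submodular by Theorem 3.1(i). For nested sets the submodular inequality is an identity. For other sets $A,B$,

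$$K(A)+K(B)-K(A\cup B)-K(A\cap B)\ge-2\delta+2\delta\,|A\setminus B|\,|B\setminus A|\ge0.$$

Finally, for every $x\ge0$, monotonicity of $g$ and the bound $H(\operatorname{supp}(x))\le F(x)$ give

$$F(x_{A^*})\le c(x_{A^*},A^*)\le K(A^*)\le K(\operatorname{supp}(x))\le F(x)+\delta(1+n^2/4).\qquad ■$$

## V. Illustrative examples and comparison

Assumptions 1–3 consist of five inequalities, and the proof of Theorem 3.1 invokes each exactly once. In each example below, four of them hold and the conclusion fails. Every proof must therefore use all five.

### A. Loss of submodularity

- *Without submodularity of $f$.* Take $\mathcal L=\mathcal M=2^{[2]}$, $\eta=\mathrm{id}$, $f(X)=-\min(|X|,1)$ and $g=0$.
- *Without submodularity of $g$.* Keep these lattices and $\eta$, and take $f(X)=-|X|$ and $g(Y)=\max(|Y|-1,0)$.
- *Without the join condition.* Take $\mathcal L=2^{[2]}$, $\mathcal M=2^{[3]}$, $f(X)=-|X|$ and $g=0$. Let $\eta(X)=X$, except that $\eta([2])=[3]$. The meet condition holds because $\eta$ preserves order.
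- *Without the meet condition.* Take $\mathcal L=\{0<1<2\}$, $\mathcal M=2^{[2]}$, $f(x)=-\min(x,1)$ and $g=0$. Let $\eta(0)=\varnothing$, $\eta(1)=\{1\}$ and $\eta(2)=\{2\}$. On a chain, submodularity of $f$ and the join condition are automatic.

In all four cases $H(\varnothing)=0$ and $H(\{1\})=H(\{2\})=H(\{1,2\})=-1$, so $H$ is not submodular.

### B. Loss of exactness

To drop monotonicity, take $\mathcal L=\mathcal M=\{0<1\}$, $\eta=\mathrm{id}$, $f(x)=x$ and $g(y)=-2y$. Then $y^*=1$ and $x^*=0$, but $F(0)=0>-1=F(1)$.

### C. Discussion

The table compares the three proofs of the two parts of the theorem.

| | [1] | [2] | Here |
|---|---|---|---|
| Preparatory lemmas on the product lattice | 2 | 1 | 0 |
| Optimizers selected beyond $x^*,y^*$ | 3 | 3 | 0 |
| Case distinction | yes | no | no |
| Needs every $H(y)$ to be attained | yes | yes | no |
| Presupposes a solution of (P) or (P1) | yes | yes | no |
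| Includes the conclusion about (P1) | yes | no | yes |

Inequality (1) is Topkis's partial-minimization argument [4, Thm. 2.7.6], written out in full for arbitrary admissible pairs. We claim no novelty for it.

The main saving is in part (ii). Both earlier proofs introduce a second optimum and show that the candidate matches its value. Replacing $y^*$ by $\eta(x^*)$ is one step of that comparison, in Case 2 of [1, Thm. 3.4] and at the end of [2, Lemma 4.4]. Once (P2) is read as the search for a cheapest admissible pair, that replacement is the whole argument. The surrounding comparison disappears, together with its existence assumption.

## VI. Conclusion

The theorem of Bunton and Tabuada rests on two operations on admissible pairs, neither of which increases total cost. Replacing two pairs by their join and meet proves that the surrogate is submodular. Lowering the second coordinate of $(x,y)$ to $\eta(x)$ proves that it is exact. Neither operation requires its input to be optimal, so the reduction also accommodates unattained infima and approximate solvers.
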